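\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\tv}{\widetilde{v}}
\newcommand{\cru}{\mathrm{cru}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Near-Optimal Regret for\\ Shuffle-Private Reinforcement Learning}
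\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reinforcement learning (RL) agent that operates under shuffle differential privacy sees only noisy counts, one batch at a time.
Bai, Talebi, Zhao, Cheng and Chen proposed a policy elimination algorithm, SDP-PE, for this setting.
Their main theorem bounds its regret by $\tO(\sqrt{XAH^3K}+X^3AH^5E)$ with $\cO(H\log K)$ policy switches, for $X$ states, $A$ actions, horizon $H$, $K$ episodes and count error $E$.
Their argument estimates the value of every active policy.
This paper gives a shorter, self-contained proof for the same algorithm that makes no such estimate.
The suboptimality of a policy is a sum of nonnegative Bellman gaps weighted by visitation probabilities, so it suffices to know these probabilities up to a constant factor.
As a result, we control the sampling error of one value function and the truncation bias of one policy.
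This also removes the need for a union bound over policies, which the original argument leaves unaccounted for.
The only concentration tools in the regret proof are the inequalities of Bernstein and Azuma--Hoeffding.
\end{abstract}

\begin{IEEEkeywords}
Reinforcement learning, shuffle differential privacy, policy elimination, batched learning, regret
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} networked services are tuned by reinforcement learning (RL): a coordinator sends a policy to a node, the node runs it for one session, and the session record is used to improve the policy.
These records describe the users, so they call for differential privacy (DP)~\cite{dwork}.
If the coordinator may see raw records, privacy adds only a logarithmic term in the number of episodes $K$ to the known regret bounds.
If every node must protect itself, the added term grows like $\sqrt K$~\cite{qiaowang}.
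The shuffle model~\cite{cheu} lies between the two, because it mixes the messages of a batch of users before the coordinator reads them.

Bai \emph{et al.}~\cite{bai} brought this model to episodic RL with \emph{Shuffle Differentially Private Policy Elimination} (SDP-PE).
Their main result~\cite[Theorem~6]{bai} gives a minimax leading term, an additive privacy term and $\cO(H\log K)$ policy switches.
Its proof rests on \emph{uniform policy evaluation}: the value of each active policy is to be estimated within a small additive error.
This requires a bias bound for all these policies, obtained from a decomposition of trajectories and a case analysis.
It also requires concentration for all their value functions.
The latter step~\cite[Lemma~9]{bai} applies Bernstein's inequality to as many as $A^{XH}$ policies without a union bound over them, and a direct union bound would multiply the leading term by about $\sqrt{XH}$.
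We therefore ask:
\textit{Does policy elimination need to evaluate the policies that it eliminates?}

We show that it does not.
In the true model and in the estimated one, the shortfall of a policy is a weighted sum of the \emph{same nonnegative} Bellman gaps, up to an error that involves only the optimal value function $V^\star$.
The two sets of weights agree within a constant factor, and hence so do the two sums.
A constant factor is all that a regret bound needs.
Our contributions are the following.
\begin{itemize}
\item Short Regret Proof: We derive the theorem of~\cite{bai}, with the same rates and confidence level, from one telescoping identity and three short estimates. Section~\ref{sec:conv} lists the conventions that make the statement precise.
\item Elementary Concentration: Every count is compared with its expectation inside a batch of independent episodes. One such comparison serves both exploration phases, and no split into frequently and rarely visited states is needed.
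\item Privacy Guarantee: A standard Poisson protocol, whose proof we include, turns the theorem into the bound $\tO(\sqrt{XAH^3K}+X^3AH^6/\varepsilon)$ under shuffle privacy.\footnote{$\tO(\cdot)$ omits logarithmic factors, and $[n]=\{1,\dots,n\}$.}
\end{itemize}

Table~\ref{tab} compares the two proofs.

\begin{table}[!htbp]
\caption{Proof Comparison}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & Bai \emph{et al.}~\cite{bai} & This paper\\ \hline
Bias is bounded for & every active policy & $\pi^\star$ only\\ \hline
Concentration is needed for & every active $V^\pi$ & $V^\star$ only\\ \hline
Lemmas in the regret proof & 10, plus 2 imported & 4\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:alg} recalls the algorithm.
Sections~\ref{sec:regret} and~\ref{sec:privacy} treat regret and privacy.
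Sections~\ref{sec:disc}--\ref{sec:concl} contain the discussion, the related work and the conclusion.
The appendices complete all proofs.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\subsection{Episodic Reinforcement Learning}
Consider a Markov decision process (MDP) with $X$ states, $A$ actions, horizon $H$ and initial distribution $d_1$.
We write $z=(h,x,a)$ for a step, a state and an action.
At $z$ the agent receives a binary reward of mean $r(z)$ and moves to $x'$ with probability $P(x'|z)$.
A \emph{deterministic policy} assigns an action to each $(h,x)$.
A \emph{mixture} draws a deterministic policy afresh at the start of every episode.
Let $V_h^\pi$ be the value function of $\pi$.
Let $V^\star_h\in[0,H-h+1]$ be the optimal value function, and fix a deterministic policy $\pi^\star$ that is greedy for it.

A \emph{kernel} $p$ is an array $p(x'|z)\ge0$ with $\sum_{x'}p(x'|z)\le1$.
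The missing mass ends the episode, which replaces the absorbing state of~\cite{bai}.
The \emph{occupancy} $d_p^\pi(z)$ is the probability that $\pi$ visits $z$ under $p$, starting from $d_1$.
We put $\ip{u}{w}=\sum_z u(z)w(z)$ and
\[
v^\pi=\ip{d_P^\pi}{r},\qquad v^\star=v^{\pi^\star}.
\]
A family $f=(f_h(x))$ with $f_{H+1}=0$ is also viewed as a function of $z$, and $(pf)(z)=\sum_{x'}p(x'|z)f_{h+1}(x')$.
The step-$h$ part of $\ip{d_p^\pi}{pf}$ equals the step-$(h+1)$ part of $\ip{d_p^\pi}{f}$.
Hence, for every kernel and every policy,
\begin{equation}\label{eq:tel}
\ip{d_p^\pi}{f-pf}=\sum_x d_1(x)f_1(x).
\end{equation}
The Bellman optimality equation says that $V^\star\ge r+PV^\star$, with equality at the actions of $\pi^\star$.

\subsection{Differential Privacy and Shuffle Model}
In a shuffle protocol, each user of a batch encodes her trajectory as random messages.
A trusted shuffler permutes all messages of the batch uniformly and passes them to the agent.
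Each user belongs to one batch.

\begin{definition}[Shuffle DP~\cite{cheu,bai}]
The protocol is $(\varepsilon,\beta)$-SDP if the sequences $O,O'$ of shuffler outputs on any two inputs that differ in one user satisfy $\Pr[O\in S]\le e^\varepsilon\Pr[O'\in S]+\beta$ for every set $S$.
\end{definition}

\subsection{Problem Formulation: Shuffle-Private RL}
The agent knows neither $P$ nor $r$.
It serves $K\ge2$ users and chooses the policy $\pi_k$ for user $k$ from the outputs of earlier batches.
With $x_1^k\sim d_1$, its costs are
\begin{align*}
\mathrm{Regret}(K)&=\sum_{k=1}^K\big[V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\big],\\
N_{\mathrm{switch}}&=|\{k<K:\pi_k\ne\pi_{k+1}\}|.
\end{align*}
As in~\cite{bai}, a deployed mixture counts as one policy, and $d_1$ is available for computing values in an estimated model.

\section{Algorithm Design}
\label{sec:alg}
Algorithm~\ref{alg} is SDP-PE~\cite{bai} in our notation.
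Stage $b$ has length parameter $L_b=2^b$ and a set $\phi_b$ of active deterministic policies.
Given a failure probability $\delta$, a universal constant $C$ and the count precision $E$ defined below, put
\begin{gather}
\iota=\log(2HAK/\delta),\qquad M=3EH^2\iota,\notag\\
\xi_b=C\bigg(\sqrt{\frac{XAH^3\iota}{L_b}}+\frac{X^3AH^5E\iota}{L_b}\bigg).\label{eq:xi}
\end{gather}

\begin{algorithm}[!htbp]
\caption{SDP-PE~\cite{bai}}
\label{alg}
\begin{algorithmic}[1]
\STATE $\phi_1\leftarrow$ all deterministic policies.
\FOR{$b=1,2,\dots$ until $K$ episodes have been played}
\FOR{$h=1$ to $H$}
\STATE Play $\pi_h^\cru$ for $\lfloor L_b/H\rfloor$ episodes. From the private counts, form step $h$ of $\cW$ and of $\tP^\cru$.
\ENDFOR
\STATE Play $\pi^\rf$ and $\pi_0$ for $L_b$ episodes each, as one batch. From the private counts, form $\tP^\rf$, $\tr$ and the estimated values $\tv^\pi$.
\STATE $\phi_{b+1}\leftarrow\{\pi\in\phi_b:\max_{\mu\in\phi_b}\tv^\mu-\tv^\pi<2\xi_b\}$.
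\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Model Estimation via Private Counts}
In a batch, let $N(z)$ be the number of visits to $z$, let $N(z,x')$ count those followed by $x'$, and let $R(z)$ be the total reward at $z$.
A \emph{Privatizer} releases noisy versions of these numbers.

\begin{assumption}[Private counts~\cite{bai}]\label{ass}
There is a precision $E=E_{\varepsilon,\delta}$ such that, with probability at least $1-3\delta$, all released values $\tN(z),\tN(z,x'),\tR(z)$ are within $E$ of the true ones and satisfy
\[
\tN(z,x')>0,\qquad \tN(z)=\sum_{x'}\tN(z,x')\ge N(z).
\]
\end{assumption}

Given a set $\cW$ of \emph{infrequent} transitions $(z,x')$, a batch yields the estimates
\begin{equation}\label{eq:est}
\tP(x'|z)=\mathbf 1\{(z,x')\notin\cW\}\frac{\tN(z,x')}{\tN(z)},\quad
\tr(z)=\frac{\tR(z)}{\tN(z)}.
\end{equation}
No data are carried from one stage to the next.
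We write $d_\cru^\pi$ and $d_\rf^\pi$ for the occupancies under $\tP^\cru$ and $\tP^\rf$.

\subsection{Crude Exploration}
For each $z$ at step $h$, choose $\pi_z\in\argmax_{\pi\in\phi_b}d_\cru^\pi(z)$.
This uses only the steps of $\tP^\cru$ before $h$, which are already fixed.
The policy $\pi_h^\cru$ is the uniform mixture of these $XA$ policies.
Only the step-$h$ counts of its batch are used.
A transition at step $h$ is put in $\cW$ if $\tN(z,x')\le2M$, and step $h$ of $\tP^\cru$ is then given by~\eqref{eq:est}.

\subsection{Fine Exploration}
The policy $\pi_0$ is the uniform mixture of $\pi_1^\cru,\dots,\pi_H^\cru$, and
\begin{equation}\label{eq:design}
\pi^\rf\in\argmin_{\nu}\ \max_{\pi\in\phi_b}\sum_z\frac{d_\cru^\pi(z)}{d_\cru^\nu(z)}.
\end{equation}
Here and below, $0/0=0$.
The fine batch gives $\tP^\rf$ and $\tr$ through~\eqref{eq:est}, with the same $\cW$.
The estimated value of $\pi$ is $\tv^\pi=\ip{d_\rf^\pi}{\tr}$.

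\subsection{Conventions}
\label{sec:conv}
Four points are not spelled out in~\cite{bai}. We fix them as follows.

\emph{1) Mixtures.} In~\eqref{eq:design}, $\nu$ ranges over mixtures of policies in $\phi_b$, as the proof of~\cite[Lemma~17]{bai} requires.

\emph{2) Precision.} We take $E\ge1$. Assumption~\ref{ass} remains true when $E$ is increased, and the proofs of~\cite[Lemmas~14 and~16]{bai} tacitly treat $E$ as at least a constant. Appendix~\ref{app:small} shows that the theorem is false if $E$ may be arbitrarily small.

\emph{3) Rewards.} We clip $\tr$ to $[-2,3]$; any subinterval containing $[0,1]$ works as well. This guards against a denominator near zero. The Privatizer of~\cite{bai} has $\tN(z)\ge E/2$, so for it the clipping has no effect on the event of Assumption~\ref{ass}.

\emph{4) Rounding.} Crude batch sizes are rounded down. The last stage $B$ is cut off or shrunk to fit $K$, and its estimates are never used.

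\section{Performance Guarantee}
\label{sec:regret}

\begin{theorem}[{\cite[Theorem~6]{bai}}]\label{thm}
Fix $C\ge10^5$.
For every $\varepsilon>0$, $\delta\in(0,1)$ and Privatizer satisfying Assumption~\ref{ass}, with probability at least $1-9\delta$, SDP-PE has
\[
\mathrm{Regret}(K)=\cO\Big(\sqrt{XAH^3K\iota}+X^3AH^5E\iota\log K\Big).
\]
Moreover, $N_{\mathrm{switch}}\le(H+2)\log_2K$.
\end{theorem}

We have not optimized constants.
If $K<8X^3$, the trivial bound $HK$ on the regret suffices, so assume $K\ge8X^3$.
Appendix~\ref{app:event} defines an event $\cG$ of probability at least $1-6\delta$ on which all counts are close to their means.
The rest of this section is deterministic on $\cG$.

Fix a stage $b<B$ and write $L,\phi,\xi$ for $L_b,\phi_b,\xi_b$.
Let $P'$ be $P$ with its entries in $\cW$ set to zero, and let $q^\pi=d_{P'}^\pi$, so that $q^\pi\le d_P^\pi$.
Define the \emph{gap} and the \emph{error} by
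\[
g=V^\star-r-P'V^\star,\qquad e=\tr-r+(\tP^\rf-P')V^\star .
\]
Neither depends on a policy, and $g\ge0$ because $P'\le P$.
Applying~\eqref{eq:tel} with $f=V^\star$ to $P'$ and to $\tP^\rf$ gives
\begin{align}
v^\star-v^\pi&\le v^\star-\ip{q^\pi}{r}=\ip{q^\pi}{g},\label{eq:true}\\
v^\star-\tv^\pi&=\ip{d_\rf^\pi}{g}-\ip{d_\rf^\pi}{e}.\label{eq:emp}
\end{align}
Since $g\ge0$, the next lemma lets us pass between these two lines.

\begin{lemma}\label{lem:occ}
On $\cG$, for every policy $\pi$ and every $z$, both $d_\cru^\pi(z)$ and $d_\rf^\pi(z)$ lie between $q^\pi(z)/12$ and $12\,q^\pi(z)$.
\end{lemma}

The reason is that a retained transition has expected count at least $M$ in both phases, so its relative error is $\cO(1/H)$.
The proof is in Appendix~\ref{app:occ}.

\subsection{Model Bias: One Policy}
Deleting transitions only lowers values.
This does no harm unless it causes $\pi^\star$ to be eliminated, so only the bias of $\pi^\star$ has to be bounded (Appendix~\ref{app:bias}).

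\begin{lemma}\label{lem:bias}
On $\cG$, if $\pi^\star\in\phi$, then $\ip{q^{\pi^\star}}{g}\le\xi/20$.
\end{lemma}

\subsection{Model Variance: One Value Function}
The error $e$ is a single vector with $XAH$ entries.
We bound each entry, and the policy enters only afterwards, through the Cauchy--Schwarz inequality (Appendix~\ref{app:var}).

\begin{lemma}\label{lem:var}
On $\cG$, $\ip{q^\pi}{|e|}\le\xi/20$ for every $\pi\in\phi$.
\end{lemma}

\subsection{Policy Elimination}
\label{sec:elim}
Suppose that $\pi^\star\in\phi$.
The three lemmas give $\ip{d_\rf^{\pi^\star}}{g}\le0.6\,\xi$, and $\ip{d_\rf^\pi}{|e|}\le0.6\,\xi$ for all $\pi\in\phi$.
By~\eqref{eq:emp} and $g\ge0$,
\[
\max_{\pi\in\phi}\tv^\pi\le v^\star+0.6\,\xi,\qquad \tv^{\pi^\star}\ge v^\star-1.2\,\xi .
\]
These bounds differ by less than $2\xi$, so $\pi^\star$ survives.
Every survivor $\pi$ has $\tv^\pi>\tv^{\pi^\star}-2\xi\ge v^\star-3.2\,\xi$.
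Then~\eqref{eq:emp} gives $\ip{d_\rf^\pi}{g}\le3.8\,\xi$, and~\eqref{eq:true} with Lemma~\ref{lem:occ} gives
\begin{equation}\label{eq:surv}
v^\star-v^\pi\le12\ip{d_\rf^\pi}{g}\le46\,\xi_b\qquad(\pi\in\phi_{b+1}).
\end{equation}
Since $\pi^\star\in\phi_1$, induction shows that~\eqref{eq:surv} holds for all $b<B$.
Summing over the stages proves Theorem~\ref{thm} (Appendix~\ref{app:thm}).

\section{Privacy Guarantee}
\label{sec:privacy}
Theorem~\ref{thm} holds for any Privatizer that meets Assumption~\ref{ass}.
Bai \emph{et al.} build theirs from binomial noise.
We use the Poisson mechanism of~\cite{ghazi}, which treats all batch sizes alike, followed by the post-processing of~\cite{qiaowang,bai}.

There are $J=XAH(X+2)$ counters $N(z)$, $N(z,x')$ and $R(z)$.
For $\varepsilon,\beta\in(0,1)$, set
\[
\ell=\log\frac{12HJK}{\beta\delta},\quad\gamma=\frac{\varepsilon}{12H},\quad\lambda=\frac{3\ell}{\gamma^2},\quad t=\gamma\lambda .
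\]
In a batch of $n$ users, each user sends the name of every counter that her trajectory increments.
For every counter she also sends an independent $\mathrm{Poisson}(\lambda/n)$ number of extra copies of its name.
Each copy is a separate message.

The agent tallies the names and subtracts $\lambda$ from each tally, obtaining $\widehat N$ and $\widehat R$.
For an empty batch it sets them to zero.
For each $z$ it picks numbers $u(x')\ge0$ such that
\[
|u(x')-\widehat N(z,x')|\le t\ \ \forall x',\qquad\Big|\sum_{x'}u(x')-\widehat N(z)\Big|\le t,
\]
or $u=0$ if there are none.
It releases $\tN(z,x')=u(x')+2t/X$, their sum $\tN(z)$, and $\tR=\widehat R$.

\begin{lemma}\label{lem:priv}
This Privatizer is $(\varepsilon,\beta)$-SDP and satisfies Assumption~\ref{ass} with $E=4t=144H\ell/\varepsilon$.
\end{lemma}

The proof is in Appendix~\ref{app:priv}.
Substituting $E$ in Theorem~\ref{thm} recovers the headline bound of~\cite{bai}.

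\begin{corollary}
For $\varepsilon,\beta\in(0,1)$, SDP-PE with this Privatizer is $(\varepsilon,\beta)$-SDP.
With probability at least $1-9\delta$, its regret is $\tO(\sqrt{XAH^3K}+X^3AH^6/\varepsilon)$.
\end{corollary}

\section{Discussion}
\label{sec:disc}

\textbf{Where the saving comes from.}
The simulation lemma expands $\tv^\pi-v^\pi$ around $V^\pi$, which produces a new error vector for each policy.
Equation~\eqref{eq:emp} expands around $V^\star$, which produces one error vector and the extra term $\ip{d_\rf^\pi}{g}$.
That term never has to be estimated additively.
Its sign protects $\pi^\star$, and Lemma~\ref{lem:occ}, which exploration needs anyway, handles the survivors.

\textbf{A smaller privacy term.}
The proof shows that one factor of $X$ is due to the uniform weights in $\pi_h^\cru$.
Suppose that $\pi_h^\cru$ instead solves~\eqref{eq:design} with the sum restricted to step $h$.
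Lemmas~\ref{lem:occ} and~\ref{lem:design} then improve the right side of~\eqref{eq:covcru} to $288XAH^2/L$.
Adding $2\log X$ to $\iota$ lets us assume $K\ge8$ in place of $K\ge8X^3$.
The rest of the proof is unchanged, so for this variant $X^3$ can be replaced by $X^2$ in~\eqref{eq:xi} and in Theorem~\ref{thm}.

\textbf{Limitations.}
The algorithm still stores an exponentially large policy set.
Our constants are large, and we do not claim that the additive term is optimal.

\section{Related Work}
\label{sec:related}

\textbf{Privacy in sequential decision-making.}
Tabular RL has been studied under joint privacy~\cite{vietri,qiaowang} and local privacy~\cite{garcelon,richard}.
He and Zhou~\cite{he} treat joint privacy with general function approximation.
Shuffle privacy was combined with arm elimination for bandits in~\cite{tenenbaum}.
The algorithm, the assumption and the theorem considered here are all due to Bai \emph{et al.}~\cite{bai}, and we know of no other proof of that theorem.

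\textbf{Batched RL.}
The crude and fine phases, the deletion of infrequent transitions, and the passage from relative error $1/H$ to constant-factor occupancies come from Qiao \emph{et al.}~\cite{qiao}.
Lemma~\ref{lem:occ} is their idea, proved through expected counts.
Zhang \emph{et al.}~\cite{zhang} use the design~\eqref{eq:design} together with Cauchy--Schwarz and a total variance bound, and Lemma~\ref{lem:var} follows that outline.
They reach the minimax leading term with fewer batches.
Their algorithm maintains confidence regions along successive optimistic estimates of $V^\star$, and its lower-order terms grow polynomially in $K$.
The design lemma goes back to Kiefer and Wolfowitz~\cite{kw}; see also~\cite{li}.

\textbf{Alternatives to uniform evaluation.}
For model-based estimators in offline RL, evaluating all policies at once costs an extra factor of the number of states~\cite{yin}.
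Concentration along $V^\star$ and the total variance bound are standard for optimistic algorithms~\cite{azar}.
Equation~\eqref{eq:true} is a form of the performance difference lemma~\cite{kakade}, which also underlies gap-dependent bounds~\cite{simchowitz}.
Comparing estimated and true regret up to a constant factor is familiar from contextual bandits~\cite{agarwal,falcon}, and that line of work was extended to contextual MDPs with truncated occupancies in~\cite{qian}.
Narang \emph{et al.}~\cite{narang} eliminate policies by estimating differences from a reference policy, at a cost logarithmic in the number of policies.
Our contribution is the observation that~\eqref{eq:true},~\eqref{eq:emp} and Lemma~\ref{lem:occ} make uniform evaluation unnecessary for SDP-PE, and the short proof that follows from it.

\section{Conclusion and Future Work}
\label{sec:concl}
The regret guarantee of SDP-PE follows from constant-factor occupancy estimates, a bias bound for $\pi^\star$ and an error bound for $V^\star$.
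It would be interesting to know whether an equally short argument covers a polynomial-time algorithm, and how small the additive privacy term can be made.

\appendices

\section{Supporting Lemmas}
\label{app:tools}
We use three textbook inequalities~\cite{blm}.

\emph{Bernstein.}
Let $S$ be a sum of independent centered variables, each at most $c$ in absolute value, with $\mathrm{Var}(S)\le s^2$.
Then $|S|\le s\sqrt{2\iota}+\frac23c\iota$ with probability at least $1-2e^{-\iota}$.

\emph{Azuma--Hoeffding.}
A sum of $K$ adapted variables in $[0,H]$ exceeds the sum of their conditional means by more than $H\sqrt{K\iota/2}$ with probability at most $e^{-\iota}$.

\emph{Poisson tail} (used only for Lemma~\ref{lem:priv}).
If $Y\sim\mathrm{Poisson}(\lambda)$ and $0<\gamma\le1$, then $\Pr[|Y-\lambda|>\gamma\lambda]\le2e^{-\gamma^2\lambda/3}$.

\begin{lemma}[Optimal design~\cite{kw,zhang}]\label{lem:design}
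The convex hull of a finite nonempty set $D\subset[0,\infty)^n$ contains a point $y$ with $\sum_i u_i/y_i\le n$ for all $u\in D$.
\end{lemma}
\begin{IEEEproof}
Discard the coordinates that vanish on all of $D$.
Let $y$ maximize $\prod_iy_i$ over the hull, so that all $y_i>0$.
The derivative of $\sum_i\log y_i$ in the direction $u-y$ is $\sum_i(u_i/y_i-1)$, and it cannot be positive.
\end{IEEEproof}

\section{Proof of Theoretical Results}

\subsection{The Event $\cG$}
\label{app:event}
Conditionally on everything before a batch, its episodes are independent.
Let $m(z)$ and $m(z,x')$ be the conditional means of its counts.
By the Markov property,
\begin{equation}\label{eq:mean}
m(z,x')=m(z)P(x'|z).
\end{equation}
We write $m^\cru$ for the crude batch of the step of $z$, and $m^\rf$ for the fine batch.
The set $\cW$ is fixed before the fine batch, and so is the function
\[
w_z(x')=\mathbf 1\{(z,x')\notin\cW\}\,V^\star_{h+1}(x')-(P'V^\star)(z).
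\]
We have $|w_z|\le H$.
Under $P(\cdot|z)$ it has mean zero and variance $\sigma^2(z)$, where
\[
\sigma^2=P'\big[(V^\star)^2\big]-(P'V^\star)^2 .
\]

Let $\cG$ be the event that Assumption~\ref{ass} holds and that, in every stage $b<B$,
\begin{align}
|N-m|&\le\sqrt{2m\iota}+\tfrac23\iota,\label{eq:g1}\\
|R(z)-r(z)N(z)|&\le\sqrt{2m(z)\iota}+\tfrac23\iota,\label{eq:g2}\\
\Big|\sum_{x'}N(z,x')w_z(x')\Big|&\le\sigma(z)\sqrt{2m(z)\iota}+\tfrac23H\iota.\label{eq:g3}
\end{align}
Here~\eqref{eq:g1} is required of every count $N(z)$ or $N(z,x')$ used in either phase, and~\eqref{eq:g2} and~\eqref{eq:g3} of every $z$ in the fine batch.

Each line is Bernstein's inequality with one summand per episode, so it fails with probability at most $2e^{-\iota}=\delta/(HAK)$.
There are at most $XAH(2X+4)\le6X^2AH$ inequalities per stage.
Also $B\le\log_2K$: either $B=1$, or stage $B-1$ is complete and has at least $2^B$ episodes.
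Since $X^2\le K^{2/3}/4$ and $\log_2K\le2K^{1/3}$,
\[
\Pr[\cG^c]\le3\delta+6X^2\delta\,\frac{\log_2K}{K}\le6\delta .
\]
As $E,\iota\ge1$, on $\cG$ every private count satisfies
\begin{equation}\label{eq:count}
|\tN-m|\le\sqrt{2m\iota}+\tfrac53E\iota .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:occ}}
\label{app:occ}
Occupancies involve only transitions at steps $h<H$, so we may assume $H\ge2$.
Since $M=3EH^2\iota$ and $\sqrt{2/3}+5/18<1.1$, inequality~\eqref{eq:count} gives
\begin{equation}\label{eq:rel}
|\tN-m|\le\frac{1.1}{H}\max\{m,M\}.
\end{equation}
In particular, $m<M$ forces $\tN<2M$, and $m>5M$ forces $\tN>2M$.
By the definition of $\cW$,
\begin{equation}\label{eq:W}
\begin{aligned}
m^\cru(z,x')&\ge M&&\text{if }(z,x')\notin\cW,\\
m^\cru(z,x')&\le5M&&\text{if }(z,x')\in\cW.
\end{aligned}
\end{equation}
The $L$ episodes of $\pi_0$ play each $\pi_h^\cru$ an expected $L/H$ times, so $m^\rf\ge m^\cru$.
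Thus a transition outside $\cW$ has $m(z)\ge m(z,x')\ge M$ in both phases.
By~\eqref{eq:mean} and~\eqref{eq:rel}, both of its estimates $\tN(z,x')/\tN(z)$ are within a factor $\rho=(H+1.1)/(H-1.1)$ of $P'(x'|z)$.
On $\cW$, all three kernels vanish.

An occupancy is a nonnegative combination of products of at most $H-1$ kernel entries.
The lemma follows because
\[
\rho^{H-1}\le\exp\frac{2.2(H-1)}{H-1.1}\le\exp\frac{22}{9}<12 .
\]

\subsection{Proof of Lemma~\ref{lem:bias}}
\label{app:bias}
By~\eqref{eq:true}, $\ip{q^{\pi^\star}}{g}\le H$, which settles the case $L<H$.
Otherwise each crude batch has at least $L/(2H)$ episodes, and $\pi_z$ has weight $1/(XA)$ in $\pi_h^\cru$.
Lemma~\ref{lem:occ}, the choice of $\pi_z$ and $\pi^\star\in\phi$ give
\[
q^{\pi^\star}(z)\le12\,d_\cru^{\pi_z}(z)\le144\,d_P^{\pi_z}(z)\le\frac{288XAH}{L}\,m^\cru(z).
\]
Since $\pi^\star$ is deterministic, $q^{\pi^\star}$ has at most $XH$ nonzero entries.
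Hence
\begin{equation}\label{eq:covcru}
\sum_z\frac{q^{\pi^\star}(z)}{m^\cru(z)}\le\frac{288X^2AH^2}{L}.
\end{equation}
At these entries, the Bellman equation gives $g=(P-P')V^\star$.
This is zero at step $H$.
At earlier steps,~\eqref{eq:mean} and~\eqref{eq:W} give
\[
m^\cru(z)\,g(z)\le H\!\!\sum_{x':(z,x')\in\cW}\!\!m^\cru(z,x')\le5XHM .
\]
Combining this with~\eqref{eq:covcru},
\[
\ip{q^{\pi^\star}}{g}\le4320\,\frac{X^3AH^5E\iota}{L}\le\frac{\xi}{20}.
\]

\subsection{Proof of Lemma~\ref{lem:var}}
\label{app:var}
All counts here refer to the fine batch.
Fix $z$ and omit it where possible.
Clipping moves $\tr$ towards $r$, and $\tN(z)=\sum_{x'}\tN(z,x')$.
Therefore
\begin{align*}
\tN|e|&\le|\tR-r\tN|+\Big|\sum_{x'}\tN(z,x')w_z(x')\Big|\\
&\le(1+\sigma)\sqrt{2m\iota}+5XHE\iota .
\end{align*}
The second line replaces private counts by true ones, at a cost of at most $2E+XHE$, and then uses~\eqref{eq:g2} and~\eqref{eq:g3}.
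Next,~\eqref{eq:count} and $\sqrt{2m\iota}\le m/2+\iota$ give $m\le2\tN+6E\iota$.
Since $|e|\le3+(H-1)\le3H$, we obtain
\begin{equation}\label{eq:point}
m|e|\le3(1+\sigma)\sqrt{m\iota}+28XHE\iota .
\end{equation}

Now let $\pi\in\phi$.
By Lemma~\ref{lem:occ}, $m\ge Lq^{\pi^\rf}\ge Ld_\cru^{\pi^\rf}/12$ and $q^\pi\le12\,d_\cru^\pi$.
By Lemma~\ref{lem:design}, the optimal value of~\eqref{eq:design} is at most $XAH$.
Hence
\[
\Gamma:=\sum_z\frac{q^\pi(z)}{m(z)}\le\frac{144XAH}{L}.
\]

To sum the variances, let $\psi(y)=y(2H-y)$ and $U=\psi(V^\star)\le H^2$.
Since $\psi$ increases on $[0,H]$ and $0\le P'V^\star\le V^\star$,
\[
U-P'U=\psi(V^\star)-\psi(P'V^\star)+\sigma^2\ge\sigma^2 .
\]
So~\eqref{eq:tel} gives $\ip{q^\pi}{\sigma^2}\le H^2$.
Together with $\ip{q^\pi}{1}\le H$, this yields $\ip{q^\pi}{(1+\sigma)^2}\le4H^2$.

Finally, multiply~\eqref{eq:point} by $q^\pi/m$, sum over $z$ and apply Cauchy--Schwarz:
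\begin{align*}
\ip{q^\pi}{|e|}&\le6H\sqrt{\Gamma\iota}+28XHE\iota\,\Gamma\\
&\le72\sqrt{\frac{XAH^3\iota}{L}}+4032\,\frac{X^2AH^2E\iota}{L}\le\frac{\xi}{20}.
\end{align*}

\subsection{Proof of Theorem~\ref{thm}}
\label{app:thm}
Each of the $B\le\log_2K$ stages deploys at most $H+2$ policies, which bounds $N_{\mathrm{switch}}$.

Stage $1$ has at most $6$ episodes.
Stage $b+1$ has at most $6L_b$ episodes and plays only mixtures of policies in $\phi_{b+1}$.
Thus on $\cG$, inequality~\eqref{eq:surv} gives
\[
\sum_{k=1}^K(v^\star-v^{\pi_k})\le6H+276\sum_{b<B}L_b\xi_b .
\]
Since $\sum_{b<B}\sqrt{L_b}\le3\sqrt K$,
\[
\sum_{b<B}L_b\xi_b\le C\big(3\sqrt{XAH^3K\iota}+X^3AH^5E\iota\log_2K\big).
\]
The $k$th term of $\mathrm{Regret}(K)$ lies in $[0,H]$ and has conditional mean $v^\star-v^{\pi_k}$.
By Azuma--Hoeffding, the random initial states add at most $H\sqrt{K\iota/2}$, except with probability $\delta$.
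The total failure probability is at most $7\delta\le9\delta$.

\subsection{Proof of Lemma~\ref{lem:priv}}
\label{app:priv}
The shuffler output of a nonempty batch is a uniformly ordered multiset, so it is a randomized function of the tallies.
The tally of counter $j$ is its true value $c_j$ plus $Y_j$, where the $Y_j$ are independent $\mathrm{Poisson}(\lambda)$ variables.
By the tail bound, $\Pr[|Y_j-\lambda|>t]\le2e^{-\ell}$.

\textbf{Privacy.}
A trajectory increments at most $3H$ counters.
Changing one user therefore changes at most $6H$ of the $c_j$, each by one.
Except with probability $12He^{-\ell}\le\beta$, all these counters have $|Y_j-\lambda|\le t$.
At such an outcome, each contributes a factor $(Y_j+1)/\lambda$ or $\lambda/Y_j$ to the likelihood ratio of the original input to the changed one.
Both factors are at most $1+2\gamma$, because $t\ge1$ and $\gamma\le1/2$.
The ratio is thus at most $(1+2\gamma)^{6H}\le e^\varepsilon$, and this batch is $(\varepsilon,\beta)$-DP given the earlier outputs.
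Those outputs do not depend on the changed user.
Later outputs depend on her only through this batch, so the whole sequence is $(\varepsilon,\beta)$-DP.

\textbf{Utility.}
There are at most $K$ nonempty batches.
Except with probability $2JKe^{-\ell}\le\delta$, all $\widehat N$ and $\widehat R$ are within $t$ of the truth.
The true counts are then a feasible choice of $u$.
Any feasible $u$ has $|u(x')-N(z,x')|\le2t$ and $|\sum_{x'}u(x')-N(z)|\le2t$.
Adding $2t/X$ to each entry gives $\tN(z,x')>0$, $|\tN(z,x')-N(z,x')|\le4t$ and $0\le\tN(z)-N(z)\le4t$.

\section{Why $E$ Cannot Be Arbitrarily Small}
\label{app:small}
This example justifies the second convention of Section~\ref{sec:conv} and is not used elsewhere.
Take $H=4$, $A=2$, $\delta=0.01$, $K=X^3$ and $E=X^{-3}$, and let $X\to\infty$.
The Privatizer releases $\tN(z,x')=N(z,x')+E/X$ and $\tR=R$.

At the fixed initial state, a \emph{safe} action pays $1$ and leads to a sink without rewards.
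After the other, \emph{risky} action, every later state is uniform over the $X-1$ non-sink states, and a reward of $1$ is paid at steps $3$ and $4$ only.
Estimated values lie in $[0,2]$, so nothing is eliminated while $\xi_b>1$.
Consider the $\cO(1)$ stages from the first with $\xi_b\le1$ to the first with $\xi_b\le1/8$.
They have $XAH\iota\le L_b=\cO(X\log X)$.

All safe policies have the same estimated value.
While they are active, $\pi^\rf$ takes the safe action with probability at least $1/(XAH)$, by Lemma~\ref{lem:design}.
With probability $1-o(1)$ this action is tried, and their estimate is then at least $1/2$.

At most $L_b$ transitions of step $2$ lie outside $\cW$, since unobserved ones lie in $\cW$.
Each estimated transition probability in the risky branch has conditional mean at most $1/(X-1)$, given the fine trajectories up to that step.
Hence the largest estimate of a risky policy has mean at most $2L_b/(X-1)^2=o(1)$.
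By Markov's inequality it is below $1/4$ with probability $1-o(1)$.

So with probability $1-o(1)$, the safe policies survive these stages and all risky ones are eliminated.
The regret is then $(1-o(1))X^3$, whereas the bound in Theorem~\ref{thm} would be $\tO(X^2)$.

\end{document}
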